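# A Short Convergence Proof for Function-Space Reward Updates in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Function-space reward updates solve entropy-regularised inverse reinforcement learning by repeatedly mixing the current reward with a log-density ratio. Diwan, Peters and Arenz recently bounded the saddle point residual of the averaged iterates by a constant plus $\mathcal O(1/\sqrt T)$. Their proof passes through two mirror descent equivalences, two regret bounds and a stability estimate for a time-varying Fisher metric. We give a direct proof, which applies convexity of the Lagrangian to one step and sums the result. It needs no features and no Lipschitz, curvature or diameter assumptions, and it removes the constant term. The same one-step inequality shows that the last iterate converges geometrically below an explicit step size.

## 1 Introduction

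Inverse Reinforcement Learning (IRL) seeks a reward that explains an expert's behaviour (Ng and Russell, 2000). We consider the formulation that trades causal entropy against the reverse KL divergence to the expert's occupancy $\rho_E$, with weight $\beta>0$. Arenz et al. (2016) proposed solving it with the *function-space reward update*

$$
r_{i+1}=(1-\epsilon)\,r_i+\epsilon\,\tilde r_i,\qquad \tilde r_i\triangleq\beta\log\frac{\rho_E}{\rho_i},\tag{1}
$$

where $\rho_i$ is the occupancy of the max-ent policy for $r_i$.

The analysis of Diwan, Peters and Arenz (2026), henceforth DPA, culminates in a convergence theorem for this update, their Theorem 6.6. Let $\mathcal J$ and $\mathcal G$ be the primal and dual objectives, and let $\bar r,\bar\rho$ be the averages of the first $T$ iterates. For step size $\epsilon=1/\sqrt T$ and trust-region tolerance $\zeta=1/T^2$, it bounds the saddle point residual (SPR) by

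$$
\mathrm{SPR}_T\triangleq\mathcal G(\bar r)-\mathcal J(\bar\rho)\le\frac{B^2L_FL_{\mathcal G}}{4\beta m}+\mathcal O\!\left(\frac1{\sqrt T}\right).\tag{2}
$$

Here $B$ bounds the diameter of the reward parameters, $L_F$ and $L_{\mathcal G}$ are Lipschitz constants of the Fisher information and the dual, and $m$ is a lower bound on the Fisher information. DPA prove (2) by treating the reward and the policy as two online learners. We treat them together, using the following observation:

> *At the old reward, the Lagrangian is the dual value **minus** a KL divergence. At the log-density ratio, it is the primal value **plus** a KL divergence. The update averages these two rewards, and for small steps the first divergence absorbs the second.*

**Original Contributions.**

- In Section 3, we turn this observation into a one-step inequality.
- In Section 6, we sum that inequality and obtain (2) without its constant term and under weaker assumptions. The complete argument is Appendix A.1. We also obtain a geometric rate for the last iterate.
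- DPA's two Mirror Descent (MD) theorems are not needed for this. For completeness, Section 4 recovers each of them in a few lines.

## 2 Background

**Notation.** We write $\langle\rho,f\rangle=\sum_{s,a}\rho(s,a)f(s,a)$ and use $0\log0=0$. Functions of vectors act entrywise. A distribution $\rho$ on state-action pairs factors as $\rho(s,a)=\nu_\rho(s)\pi_\rho(a|s)$. For $\rho'>0$, the expected policy divergence and the state divergence are

$$
D(\rho\|\rho')\triangleq\Big\langle\rho,\log\frac{\pi_\rho}{\pi_{\rho'}}\Big\rangle,\qquad\mathcal K(\rho\|\rho')\triangleq\mathrm{KL}(\nu_\rho\|\nu_{\rho'}).
$$

Both are finite and non-negative, and their sum is $\mathrm{KL}(\rho\|\rho')$. The causal entropy is $\mathcal H(\rho)\triangleq-\langle\rho,\log\pi_\rho\rangle$. It is concave, being the infimum of the linear maps $\rho\mapsto-\langle\rho,\log\pi\rangle$ over positive policies $\pi$.

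**Preliminaries.** Fix a finite Markov decision process with initial distribution $\mu_0$, transition kernel $\mathcal P$ and discount $\gamma\in[0,1)$. Its normalised discounted occupancies form the convex set $\varrho$ of distributions that satisfy the flow equation (Puterman, 1994)

$$
\nu_\rho=(1-\gamma)\mu_0+\gamma\,\mathcal P^{\top}\rho.\tag{3}
$$

For each reward $r$, the soft Bellman operator $V\mapsto\log\sum_a\exp(r+\gamma\mathcal PV)$ is a $\gamma$-contraction in the supremum norm. Its fixed point $V_r$ defines the max-ent policy

$$
\log\pi_r=r+\gamma\mathcal PV_r-V_r,\tag{4}
$$

whose occupancy we denote by $\rho_r$.

**The Reverse-KL Problem and its Dual.** The primal problem is to maximise the concave function

$$
\mathcal J(\rho)=\mathcal H(\rho)-\beta\,\mathrm{KL}(\rho\|\rho_E)
$$

over $\varrho$. To dualise it, replace $\rho$ in the KL term by a free distribution $q$, attach the multiplier $r$ to the constraint $\rho=q$, and maximise over $q$. This gives

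$$
\mathcal L(\rho,r)=\mathcal H(\rho)+\langle\rho,r\rangle+C(r),\qquad C(r)=\beta\log\langle\rho_E,e^{-r/\beta}\rangle,\qquad\mathcal G(r)=\max_{\rho\in\varrho}\mathcal L(\rho,r).
$$

The maximising $q$ is the *target* $\hat\rho_r=\rho_E\,e^{-(r+C(r))/\beta}$, which DPA call $\rho_{\hat\pi}$. Since log-sum-exp is convex, so are $\mathcal L(\rho,\cdot)$ and $\mathcal G$. Adding a constant to $r$ changes none of $\mathcal L$, $\mathcal G$, $\rho_r$ and $\hat\rho_r$.

## 3 The Lagrangian along a Reward Update

### 3.1 Assumptions & Remarks

**Assumption 3.1 (Full Support).** We have $\rho_E>0$, and every state has positive occupancy under some policy.

It follows that $\rho_r>0$ for every $r$, so (1) is well defined. DPA's exponential-family model (their Assumption 3.1) implies this assumption.

**Assumption 3.2 (Iterates).** The reward $r_1$ is arbitrary, the rewards follow (1), and $\rho_i=\rho_{r_i}$ for every $i$.

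These are the iterates that DPA's proof analyses. It uses $\rho_i=\rho_{r_i}$ in their Propositions 3.5 and D.1, and the fixed step $\epsilon$ in their Theorem 6.5. Their policy learning rate $\omega$ equals $1/\epsilon$, and their trust region enters as the inequality $D(\rho_{i+1}\|\rho_i)\le\zeta$. Appendix C.2 shows that (2) can fail if a binding trust region is allowed to shorten the step or to break the pairing $\rho_i=\rho_{r_i}$.

### 3.2 Reward Update Analysis

We need two known facts. Section 5 gives their origins, and Appendix A.1 proves both.

**Lemma 3.3 (Two Forms of the Lagrangian).** *For every $\rho\in\varrho$ and every reward $r$,*

$$
\mathcal G(r)-D(\rho\|\rho_r)\;=\;\mathcal L(\rho,r)\;=\;\mathcal J(\rho)+\beta\,\mathrm{KL}(\rho\|\hat\rho_r).
$$

*In particular, $\mathcal J(\rho)\le\mathcal G(r)$.*

**Lemma 3.4 (Occupancy & Policy Divergence).** *For $\rho,\rho'\in\varrho$ with $\rho'>0$,*

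$$
\mathcal K(\rho\|\rho')\le\frac{\gamma}{1-\gamma}D(\rho\|\rho'),\qquad\mathrm{KL}(\rho\|\rho')\le\frac1{1-\gamma}D(\rho\|\rho').
$$

The occupancy $\rho_i$ is both the max-ent occupancy of $r_i$ and the target of $\tilde r_i$. If we use the left form at $r_i$ and the right form at $\tilde r_i$, both divergences are therefore measured from $\rho_i$, and Lemma 3.4 compares them. Define

$$
\epsilon_0\triangleq\frac{1-\gamma}{1-\gamma+\beta}.
$$

**Lemma 3.5 (One-Step Inequality).** *For $\epsilon\in(0,1]$,*

$$
\mathcal G(r_{i+1})\le(1-\epsilon)\,\mathcal G(r_i)+\epsilon\,\mathcal J(\rho_{i+1})+e_i,\qquad e_i\triangleq\Big(\frac{\epsilon}{\epsilon_0}-1\Big)D(\rho_{i+1}\|\rho_i).
$$

Hence, for $\epsilon\le\epsilon_0$, each update moves the dual value at least a fraction $\epsilon$ of the way down to a primal value.

## 4 Mirror Descent Interpretations

The next two statements are DPA's Theorems 3.9 and 4.7. They hold for every $\epsilon>0$.

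For the first, suppose that $\rho_E\propto e^{\phi_E^\top\psi}$, $\rho_i\propto e^{\phi_i^\top\psi}$ and $r_i=\theta_i^\top\psi$ for a feature map $\psi$. Put $\hat\phi_i=\phi_E-\theta_i/\beta$ and $u_i=\phi_i-\hat\phi_i$. Up to an additive constant in the reward, (1) reads $\theta_{i+1}=\theta_i-\epsilon\beta u_i$. The distributions $p_\tau\propto e^{(\hat\phi_i+\tau u_i)^\top\psi}$ run from $p_0=\hat\rho_{r_i}$ to $p_1=\rho_i$. Their average Fisher information is $H_i=\int_0^1\mathrm{Cov}_{p_\tau}[\psi]\,d\tau$.

**Theorem 4.1 (Reward-MD).** *We have $\nabla_\theta\mathcal G(\theta_i)=H_iu_i$. If $H_i\succ0$, then*

$$
\theta_{i+1}=\arg\min_\theta\Big[\langle\nabla_\theta\mathcal G(\theta_i),\theta\rangle+\frac1{2\epsilon\beta}\|\theta-\theta_i\|_{H_i}^2\Big].
$$

**Theorem 4.2 (Policy-MD).** *On $\varrho$, the entropic MD objective $\epsilon\langle\rho,\nabla\mathcal J(\rho_i)\rangle-\mathrm{KL}(\rho\|\rho_i)$ differs by a constant from*

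$$
\mathcal H(\rho)+\langle\rho,r_{i+1}\rangle-\mathcal K(\rho\|\rho_i),\qquad\text{where}\quad\mathcal K(\rho\|\rho_i)\le\frac\gamma{1-\gamma}D(\rho\|\rho_i).
$$

Our proof of Theorem 4.1 is DPA's calculation in condensed form. In Theorem 4.2, Lemma 3.4 replaces their induction over time steps.

## 5 Related Work

Earlier work falls into three groups: studies of the update itself, identities for regularised control, and general convex optimisation.

**Function-Space Reward Updates.** Arenz et al. (2016) introduce (1) and show that its direction aligns with the dual gradient. Diwan et al. (2026) show that a trust-region policy step is an exact max-ent step for a shortened reward update, and build the algorithm TRIRL on this fact. DPA supply the two MD interpretations and the bound (2), and list the reduction of its constant term as future work. We know of no other proof of (2). Arenz and Neumann (2020) obtain monotone improvement in reverse-KL imitation by maximising a lower bound, and the monotonicity step in our Corollary 6.3 is of that kind.

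**Entropy-Regularised Control.** The left identity in Lemma 3.3 is the soft sub-optimality lemma (Mei et al., 2020). The right identity is the Gibbs variational principle. Lemma 3.4, with the proof given here, appears as Lemma A.1 of Moulin and Neu (2023). Neu et al. (2017) develop the view of $D$ as the Bregman divergence of $-\mathcal H$.

**Conditional Gradients & Relative Smoothness.** Update (1) is a generalised conditional gradient step on $\mathcal G$, and Bach (2015) shows that such steps are dual to MD. Peña (2019) analyses them through one-step recursions for the duality gap, which are the closest precedent for Lemma 3.5. His rates control the error term by a curvature constant.

In the language of Bauschke et al. (2017) and Lu et al. (2018), Lemma 3.4 makes $-\mathcal J$ smooth with constant $1/\epsilon_0$ relative to $-\mathcal H$. It is also relatively $1$-strongly convex, so their theory already predicts a geometric rate for the primal values. Chen and Xu (2026) use this structure for conditional gradient methods. We claim no new principle of convex optimisation. Our contribution is the direct argument for IRL, which controls the primal and dual values together and never refers to an optimal solution.

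## 6 Convergence Analysis

Let $\Delta_i\triangleq\mathcal G(r_i)-\mathcal J(\rho_i)$ be the gap at iteration $i$. By Lemma 3.3, $\Delta_i=\beta\,\mathrm{KL}(\rho_i\|\hat\rho_{r_i})$. For the usual initialisation $r_1=0$, this gives $\Delta_1=\beta\,\mathrm{KL}(\rho_1\|\rho_E)$.

**Theorem 6.1 (SPR Bound without a Constant Term).** *Let Assumptions 3.1 and 3.2 hold, with $\epsilon\in(0,1]$ and $T\ge1$.*

*(a) If $D(\rho_{i+1}\|\rho_i)\le\zeta$ for $1\le i<T$, where $\zeta\ge0$, then*

$$
\mathrm{SPR}_T\le\frac{\Delta_1}{\epsilon T}+\frac{\beta\zeta}{1-\gamma}.
$$

*(b) If $\epsilon\le\epsilon_0$, then $\mathrm{SPR}_T\le\Delta_1/(\epsilon T)$, with no trust-region condition.*

*In particular, $\epsilon=1/\sqrt T$ and $\zeta=1/T^2$ give*

$$
\mathrm{SPR}_T\le\frac{\Delta_1}{\sqrt T}+\frac{\beta}{(1-\gamma)T^2}=\mathcal O\!\left(\frac1{\sqrt T}\right),
$$

*which implies (2). Once $T\ge\epsilon_0^{-2}$, the second term and the trust-region condition can both be dropped.*

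**Remark 6.2 (Constants).** DPA's proof gives the coefficient of $1/\sqrt T$ as a sum of five non-negative terms, one of which is $\beta L_{\mathcal G}^2/(2m)$. Under their assumptions, $\Delta_1$ is at most that single term (Appendix C.1).

Averaging is not needed for small steps, and the steps may vary.

**Corollary 6.3 (Last-Iterate Contraction).** *Suppose that iteration $i$ uses a step $\epsilon_i\in(0,\epsilon_0]$. Then $\Delta_{i+1}\le(1-\epsilon_i)\Delta_i$. With the constant step $\epsilon_0$,*

$$
\mathcal G(r_T)-\mathcal J(\rho_T)\le\Big(\frac{\beta}{1-\gamma+\beta}\Big)^{T-1}\Delta_1.
$$

This covers binding trust regions as TRIRL handles them. Its corrected iterates satisfy $\rho_i=\rho_{r_i}$ and follow (1) with step $\epsilon_i=\epsilon/(1+\eta_i)$, where $\eta_i\ge0$ is the trust-region multiplier (Diwan et al., 2026, Theorem 3.2). The contraction therefore applies whenever $\epsilon\le\epsilon_0$.

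## 7 Discussion & Limitations

The constant term in (2) comes from a regret bound that pays for every change of the Fisher metric. Lemma 3.5 involves no metric, so it incurs no such cost. It also makes DPA's Assumptions 3.2, 3.3, 4.1, 6.1 and 6.2 unnecessary, and it uses their exponential-family model only for positivity. Only weak duality enters the proof.

Like DPA, we work in a finite model with exact density ratios and exact policy optimisation, and we do not treat estimation error. The threshold $\epsilon_0$ is small when $\beta$ is large or $\gamma$ is near one, and we do not claim that it is optimal. Without a trust region some threshold is necessary. With a single state, (1) multiplies the error in the reward parameter by $1-\epsilon(1+\beta)$, so it diverges for $\epsilon>2/(1+\beta)$.

## References

- O. Arenz, H. Abdulsamad and G. Neumann. Optimal control and inverse optimal control by distribution matching. *IROS*, 2016.
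- O. Arenz and G. Neumann. Non-adversarial imitation learning and its connections to adversarial methods. arXiv:2008.03525, 2020.
- F. Bach. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.* 25:115–129, 2015.
- H. H. Bauschke, J. Bolte and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* 42, 2017.
- L. Chen and Z. Xu. Acceleration of generalized conditional gradient methods. arXiv:2610.25473, 2026.
- A. Diwan, J. Peters and O. Arenz (DPA). A geometric perspective on reward function updates in inverse reinforcement learning. arXiv:2610.14041, 2026.
- A. Diwan, D. Tateo, C. E. Mower, H. Bou Ammar, J. Peters and O. Arenz. Trust region inverse reinforcement learning: explicit dual ascent using local policy updates. *ICML*, 2026. arXiv:2605.11020.
- H. Lu, R. M. Freund and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.* 28, 2018.
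- J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- A. Moulin and G. Neu. Optimistic planning by regularized dynamic programming. *ICML*, 2023. arXiv:2302.14004.
- G. Neu, A. Jonsson and V. Gómez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.
- A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.
- J. Peña. Generalized conditional subgradient and generalized mirror descent: duality, convergence, and symmetry. arXiv:1903.00459, 2019.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

## A Section 3 and Section 6 Proofs

### A.1 The Convergence Theorem

**Proof of Lemma 3.3.** By (4) and then (3),

$$
\langle\rho,r-\log\pi_r\rangle=\langle\rho,V_r-\gamma\mathcal PV_r\rangle=(1-\gamma)\,\mathbb E_{\mu_0}[V_r]\qquad\text{for all }\rho\in\varrho.\tag{5}
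$$

Hence $\mathcal L(\rho,r)+D(\rho\|\rho_r)=\langle\rho,r-\log\pi_r\rangle+C(r)$ does not depend on $\rho$. Since $D(\cdot\|\rho_r)$ is non-negative and vanishes at $\rho_r$, this constant is $\max_\rho\mathcal L(\rho,r)=\mathcal G(r)$. This is the left identity. For the right identity, substitute $r+C(r)=\beta\log(\rho_E/\hat\rho_r)$ into the definition of $\mathcal L$. ∎

**Proof of Lemma 3.4.** By (3), the marginals $\nu_\rho$ and $\nu_{\rho'}$ share the component $(1-\gamma)\mu_0$. Joint convexity of KL, followed by the data-processing inequality, gives

$$
\mathcal K(\rho\|\rho')\le\gamma\,\mathrm{KL}(\mathcal P^\top\rho\,\|\,\mathcal P^\top\rho')\le\gamma\,\mathrm{KL}(\rho\|\rho').
$$

Both claims follow from $\mathrm{KL}=\mathcal K+D$. ∎

**Proof of Lemma 3.5.** The target of $\tilde r_i$ is $\rho_i$, because $\rho_Ee^{-\tilde r_i/\beta}=\rho_i$. Therefore

$$
\begin{aligned}
\mathcal G(r_{i+1})&=\mathcal L(\rho_{i+1},r_{i+1})&&\textit{Lemma 3.3}\\
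&\le(1-\epsilon)\,\mathcal L(\rho_{i+1},r_i)+\epsilon\,\mathcal L(\rho_{i+1},\tilde r_i)&&\textit{convexity in }r\\
&=(1-\epsilon)\big[\mathcal G(r_i)-D(\rho_{i+1}\|\rho_i)\big]+\epsilon\big[\mathcal J(\rho_{i+1})+\beta\,\mathrm{KL}(\rho_{i+1}\|\rho_i)\big]&&\textit{Lemma 3.3}\\
&\le(1-\epsilon)\,\mathcal G(r_i)+\epsilon\,\mathcal J(\rho_{i+1})+\Big(\frac{\epsilon\beta}{1-\gamma}-(1-\epsilon)\Big)D(\rho_{i+1}\|\rho_i).&&\textit{Lemma 3.4}
\end{aligned}
$$

The last coefficient equals $\epsilon/\epsilon_0-1$. ∎

**Proof of Theorem 6.1.** Lemma 3.5 rearranges to

$$
\epsilon\,\Delta_{i+1}\le(1-\epsilon)\big[\mathcal G(r_i)-\mathcal G(r_{i+1})\big]+e_i.
$$

Sum over $1\le i<T$. The brackets telescope to $\mathcal G(r_1)-\mathcal G(r_T)$, which is at most $\Delta_1$ because $\mathcal G(r_T)\ge\mathcal J(\rho_1)$. Adding $\epsilon\Delta_1$ to both sides gives $\epsilon\sum_{i\le T}\Delta_i\le\Delta_1+\sum_{i<T}e_i$. Since $\mathcal G$ is convex and $\mathcal J$ is concave,

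$$
\mathrm{SPR}_T\le\frac1T\sum_{i\le T}\Delta_i\le\frac{\Delta_1}{\epsilon T}+\frac1{\epsilon T}\sum_{i<T}e_i.
$$

In case (a), $e_i\le\epsilon\beta\zeta/(1-\gamma)$. In case (b), $e_i\le0$. ∎

### A.2 The Last Iterate

**Proof of Corollary 6.3.** Write $\epsilon=\epsilon_i$. Since $\mathcal L(\rho,r)-C(r)$ is affine in $r$, Lemma 3.3 gives, as functions of $\rho\in\varrho$,

$$
\mathcal L(\rho,r_{i+1})=\text{const}+\epsilon\,\mathcal J(\rho)+\big[\epsilon\beta\,\mathrm{KL}(\rho\|\rho_i)-(1-\epsilon)D(\rho\|\rho_i)\big].
$$

The bracket vanishes at $\rho_i$. It is non-positive everywhere, by Lemma 3.4 and $\epsilon\le\epsilon_0$. As $\rho_{i+1}$ maximises the left side, we get $\mathcal J(\rho_{i+1})\ge\mathcal J(\rho_i)$. Lemma 3.5 now yields

$$
\Delta_{i+1}\le(1-\epsilon)\big[\mathcal G(r_i)-\mathcal J(\rho_{i+1})\big]\le(1-\epsilon)\Delta_i.\qquad∎
$$

## B Section 4 Proofs

**Proof of Theorem 4.1.** By Lemmas 3.3 and 3.4, $\rho_r$ is the unique maximiser of $\mathcal L(\cdot,r)$ on the compact set $\varrho$. Danskin's theorem then lets us differentiate at the maximiser, so $\nabla\mathcal G(r)=\rho_r-\hat\rho_r$. Since $\frac{d}{d\tau}\mathbb E_{p_\tau}[\psi]=\mathrm{Cov}_{p_\tau}[\psi]\,u_i$,

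$$
\nabla_\theta\mathcal G(\theta_i)=\mathbb E_{p_1}[\psi]-\mathbb E_{p_0}[\psi]=H_iu_i.
$$

The MD objective is thus $\|\theta-\theta_i+\epsilon\beta u_i\|_{H_i}^2/(2\epsilon\beta)$ plus a constant. ∎

**Proof of Theorem 4.2.** Differentiation gives $\nabla\mathcal J(\rho_i)=\tilde r_i-\log\pi_{r_i}-\beta$. Hence

$$
\epsilon\langle\rho,\nabla\mathcal J(\rho_i)\rangle-D(\rho\|\rho_i)=\mathcal H(\rho)+\big\langle\rho,(1-\epsilon)\log\pi_{r_i}+\epsilon\tilde r_i\big\rangle-\epsilon\beta.
$$

By (5), replacing $\log\pi_{r_i}$ with $r_i$ changes the right side by a constant. Subtract $\mathcal K(\rho\|\rho_i)$ from both sides and apply Lemma 3.4. ∎

## C Extended Discussion

This appendix compares our statement with DPA's. The proofs above do not depend on it.

### C.1 Comparison of Constants

Use the notation of Section 4 with $i=1$. DPA's Assumptions 3.2 and 3.3(B) supply $\|\nabla_\theta\mathcal G(\theta_1)\|\le L_{\mathcal G}$ and $\mathrm{Cov}_{p_\tau}[\psi]\succeq mI$. Then

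$$
\begin{aligned}
\mathrm{KL}(p_1\|p_0)+\mathrm{KL}(p_0\|p_1)&=u_1^\top\nabla_\theta\mathcal G(\theta_1)\le L_{\mathcal G}\|u_1\|,\\
\mathrm{KL}(p_0\|p_1)&=\int_0^1(1-\tau)\,u_1^\top\mathrm{Cov}_{p_\tau}[\psi]\,u_1\,d\tau\ge\frac m2\|u_1\|^2.
\end{aligned}
$$

Subtracting and maximising over $\|u_1\|$ gives $\Delta_1=\beta\,\mathrm{KL}(p_1\|p_0)\le\beta L_{\mathcal G}^2/(2m)$.

### C.2 Binding Trust Regions

Suppose that the policy is optimised under a trust region that binds. One can then shorten the reward step, as TRIRL does, or keep the full step and give up $\rho_i=\rho_{r_i}$. We show that, with nominal step $\epsilon=1/\sqrt T$ and $\zeta=1/T^2$, the bound (2) fails for both variants. Assumption 3.2 is therefore already needed for (2).

**The example.** Take one state, two actions and a feature $\psi\in\{0,1\}$. Let $A(x)=\log(1+e^x)$ and $\sigma=A'$. An occupancy is a Bernoulli distribution with logit $\phi$, and the max-ent policy for the reward $\theta\psi$ has logit $\theta$. Set $\phi_E=c=0.1$, $\beta=10^4$ and $\theta_1=\phi_1=0$, and let $T$ be large. Then

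$$
\mathcal G(\theta)=A(\theta)+\beta\big[A(c-\theta/\beta)-A(c)\big],\qquad\theta^\star=\frac{\beta c}{1+\beta}.
$$

We check below that $\phi_i\in[0,c]$ and $\theta_i\in[0,\beta c]$ in both variants. On these ranges we may take $m=0.24$, $L_F=0.1$ and $L_{\mathcal G}=1/2$, so the constant term in (2) is at most $0.053B^2/\beta$. The gradient of $\mathcal J$ is also bounded along the iterates, which is the only use DPA make of their Assumption 4.1.

By Pinsker's inequality, a trust-region step changes $\sigma(\phi)$ by at most $1/(\sqrt2\,T)$. A step from $\phi_i\in[0,c]$ thus changes $\phi$ by at most $3/T$. Consequently,

$$
\frac1T\sum_{i\le T}(c-\phi_i)\ge\int_0^1\max\{c-3t,0\}\,dt=\frac{c^2}6.\tag{6}
$$

**Shortened steps.** Here $\phi_i=\theta_i$ and $\theta_{i+1}=\theta_i+\epsilon_i(1+\beta)(\theta^\star-\theta_i)$, with $0<\epsilon_i\le\epsilon$. The iterates stay in $[0,\theta^\star]$, so we may take $B=c$. The constant term is then below $10^{-7}$.

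By (6), the mean of $\bar\rho$ lies at least $0.24c^2/6=4\cdot10^{-4}$ below $\sigma(c)$, and hence at least $3\cdot10^{-4}$ below $\sigma(\theta^\star)$. Writing $\rho^\star$ for the optimal occupancy, Pinsker's inequality gives

$$
\mathrm{SPR}_T\ge\mathcal J(\rho^\star)-\mathcal J(\bar\rho)=(1+\beta)\,\mathrm{KL}(\bar\rho\|\rho^\star)>10^{-3}.
$$

**Full steps.** Here $\theta_{i+1}=(1-\epsilon)\theta_i+\epsilon\beta(c-\phi_i)$, and the constrained optimum $\phi_{i+1}$ lies between $\phi_i$ and $\theta_{i+1}$. Put $x_i=\theta_i-\beta(c-\phi_i)$. We claim that $\theta_i\in[0,\beta c]$, $\phi_i\in[0,c]$ and $x_i\le c$ for all $i$.

This holds for $i=1$. If it holds for $i$, then $\theta_{i+1}\in[0,\beta c]$, $\phi_{i+1}\ge0$, and

$$
x_{i+1}=(1-\epsilon)x_i+\beta(\phi_{i+1}-\phi_i)\le(1-\epsilon)c+3\beta/T\le c.
$$

If $\phi_{i+1}>c$, then $\theta_{i+1}\ge\phi_{i+1}>c$ and so $x_{i+1}>c$, a contradiction. This proves the claim. We may thus take $B=\beta c$, and the constant term is at most $5.3$.

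Summing the reward recursion and using (6) gives $\bar\theta\ge\beta c^2/6-\beta c/\sqrt T$. Since $A(\theta)\ge\theta$ and $A$ is convex, $\mathcal G(\theta)\ge(1-\sigma(c))\theta\ge0.47\,\theta$ for $\theta\ge0$. Finally $\mathcal J\le\log2$, so

$$
\liminf_{T\to\infty}\mathrm{SPR}_T\ge0.47\cdot\frac{100}6-\log2>7>5.3.
$$
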